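# Directionally collapsible approximations of the odds ratio in multivariate binary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction of the highest order odds ratio of $k\ge2$ binary variables is subject to Simpson's paradox, while that of a linear contrast of the cells is not. This paper determines how much of the former can be retained if tables are sorted into $K$ classes, such that pooling two tables of a class never leads out of it. For a uniformly distributed table, with $m=2^{k-1}$, the least probability of misreading the direction of the odds ratio from the class is shown to be
$$\frac{1}{1+\sqrt m\,\big(K^{2/(m-1)}-1\big)}$$
up to absolute constant factors, for all $k\ge2$ and $K\ge2$. As $k\to\infty$, the linear contrast, which needs two classes, errs with limiting probability $\pi^{-1}\arccos(\sqrt6/\pi)=0.215\ldots$. It is asymptotically optimal among classifications with $K$ classes if and only if $\log K=o(2^{k/2})$. Thus any fixed improvement on the contrast requires doubly exponentially many classes.

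**Keywords:** convex partition, directional collapsibility, log-concavity, odds ratio, Simpson's paradox

## 1 Introduction

This paper is concerned with the extent to which the odds ratio can be reconciled with freedom from Simpson's paradox. Rudas (2014) called a parameter of association directionally collapsible if a direction shared by two conditional tables is inherited by their sum. Under assumptions of continuity, monotonicity and symmetry, he proved two characterizations. Parameters depending only on conditional distributions have the sign of the log odds ratio $LOR_k$. Directionally collapsible parameters have the sign of the linear contrast $DI_k$. The two requirements are therefore incompatible.

That conclusion concerns a verdict which is positive, negative or zero, and a finer verdict might be expected to remove most of the conflict. An analyst could distinguish several kinds of positive and of negative association, and require only that two tables of the same kind have a sum of that kind. With enough kinds, the direction of the odds ratio can be reproduced on almost all tables. The question is how many are needed.

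Tables will be weighted by the uniform distribution on the probability simplex, as in the studies of the frequency of the paradox by Pavlides and Perlman (2009) and Linusson and Stamps (2021). Theorem 1 gives the least error attainable with $K$ kinds, up to constants which depend neither on $K$ nor on $k$. Theorem 2 shows that, as $k\to\infty$, nothing is gained over $DI_k$ until $\log K$ is of order $2^{k/2}$, and that something is gained as soon as it is. No continuity, monotonicity or symmetry is assumed. For tables with independent exponential entries, the lower bound in Theorem 2 extends from the odds ratio to every contrast of a square integrable function of the entries.

The link between collapsibility and convexity is familiar, see Kenah (2023), and Young (1975) for its counterpart in voting. The closest quantitative results concern approximation by polytopes. The exponent $2/(m-1)$ is the classical one for convex bodies in dimension $m$ (Dudley, 1974). De, Nadimpalli and Servedio (2023) showed that $2^{\Theta(\sqrt m)}$ facets are necessary and sufficient to approximate a Euclidean ball of Gaussian measure $1/2$ to a small constant error, using a random polytope in the manner of Nazarov (2003) for sufficiency. Those results count the facets of one polytope. Here the boundary to be approximated is a saddle, and the lower bounds have to cover arbitrary unions of convex classes. They rest on a comparison of means due to Karlin and Novikoff (1963) and Whitt (1985). The matching construction applies the Poisson functional representation of Li and El Gamal (2018) to a family of densities for which it produces linear forms.

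Section 2 contains the definitions and two preliminary facts. The optimal error is determined in Section 3, and the optimality of the contrast is treated in Section 4. Section 5 discusses the meaning and the limits of the results.

## 2 Directionally collapsible classifications

A table consists of $2^k$ positive entries, indexed by sequences of 1's and 2's of length $k\ge2$. Put $m=2^{k-1}$ and $d=m-1$. A table is written as $p=(x,y)$, where $x\in(0,\infty)^m$ lists the cells with an even number of 2's, and $y$ lists the others. With $S(x)=\sum_i\log x_i$,
$$LOR_k(p)=S(x)-S(y),\qquad DI_k(p)=\sum_i x_i-\sum_i y_i .$$
Both are contrasts of the form $f_h(p)=\sum_i h(x_i)-\sum_i h(y_i)$ considered by Rudas.

A *classification* is a Borel map $Q$ from tables to $\{1,\dots,K\}$. It is *directionally collapsible* if it has the following property.

**Property C.** If $Q(p)=Q(p')$, then $Q(p+p')=Q(p)$.

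A *reading* attaches a sign $\sigma(j)=\pm1$ to each class. Let $(X,Y)$ be a table with independent standard exponential entries. Divided by its total, it is uniform on the probability simplex. Define
$$\varepsilon_k(K)=\inf P\big(\sigma(Q(X,Y))\ne \operatorname{sgn}LOR_k(X,Y)\big),$$
where the infimum is over all $Q$ with Property C and all readings.

**Example 1.** The two classes $\{DI_k>0\}$ and $\{DI_k\le0\}$ have Property C. More generally, take $K$ linear forms of the table, and let $Q$ be the index of the smallest one, with ties resolved in favor of the lowest index. Each class is defined by homogeneous linear inequalities, so Property C holds. ∎

**Example 2.** For $k=2$, apply Example 1 to the forms $ux_1+x_2/u$ and $uy_1+y_2/u$, where $u$ runs over a finite set. Read a class as negative when the smallest form is one in $x$. The single value $u=1$ gives the direction of $DI_2$. Minimizing over all $u>0$ would compare $2\sqrt{x_1x_2}$ with $2\sqrt{y_1y_2}$, which gives the direction of the odds ratio. ∎

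Below, $c$ and $C$ are positive constants whose values may change. They are absolute unless stated otherwise. Relative entropy is denoted by $KL$, the digamma function by $\psi$, and $\gamma=-\psi(1)$. Three standard facts are used repeatedly.

* **(F1)** Marginals of log-concave functions are log-concave, hence so are their convolutions (Prékopa, 1973).
* **(F2)** A log-concave density on the line with variance $v$ is at most $v^{-1/2}$ (Lovász and Vempala, 2007, Lemma 5.5).
* **(F3)** The logarithm of a gamma variable of shape $\alpha$ and unit scale has a log-concave density, mean $\psi(\alpha)$, and variance $\psi'(\alpha)\ge1/\alpha+1/(2\alpha^2)$. Also, $\psi'(1)=\pi^2/6$.

**Lemma 1.** Under Property C, every class of positive probability differs by a null set from an open convex cone.

**Proof.** Induction gives $Q(np)=Q(p)$ for positive integers $n$. Hence a class $A$ is closed under positive rational linear combinations. If it has positive measure, then $A\supset A+A$ has nonempty interior $A^\circ$, by Steinhaus's theorem.

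Let $a\in\overline A$, $u\in A^\circ$ and $0<t<1$. Every point close to $(1-t)a+tu$ equals $(1-t')a'+t'u'$, with $t'$ rational and close to $t$, $a'\in A$ close to $a$, and $u'\in A^\circ$ close to $u$. Therefore $(1-t)a+tu\in A^\circ$. It follows that $A^\circ$ is convex and that $A$ lies in its closure. The boundary of a convex set is null, and an open set invariant under positive rational scaling is a cone. ∎

The lower bounds use nothing about the classes except convexity. The next lemma is the comparison of Karlin and Novikoff (1963) and Whitt (1985), see also Yu (2010), combined with (F1). An *exponential tilt* of a density $\rho$ is a density proportional to $\rho(x)e^{\lambda x}$.

**Lemma 2.** Let $\nu$ be a product of positive log-concave densities $\rho_i$ on $(0,\infty)$, conditioned on a convex set of positive probability. Suppose that an exponential tilt $\tilde\rho$ of $\rho_i$ has the same mean as the marginal density $\nu_i$. Then $\int w\nu_i\ge\int w\tilde\rho$ for every concave $w$ integrable under both.

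**Proof.** By (F1), $\nu_i/\tilde\rho$ is log-concave, so $\{\nu_i>\tilde\rho\}$ is an interval. Equality of the means excludes a single change of sign. Thus, unless the densities coincide, both endpoints lie in $(0,\infty)$. Let $l$ be the affine function agreeing with $w$ at these endpoints. Then $(w-l)(\nu_i-\tilde\rho)\ge0$, while $\int l(\nu_i-\tilde\rho)=0$. ∎

## 3 The least attainable error

The main result of the paper is the following.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $K\ge2$,
$$\frac{c}{1+\sqrt m\,(K^{2/d}-1)}\le\varepsilon_k(K)\le\frac{C}{1+\sqrt m\,(K^{2/d}-1)}.$$
The upper bound is attained by classifications of the kind given in Example 1.

The idea of the lower bound is to fix $y$. In a class which is read as negative and is rarely wrong, the distribution of $S(X)$ has to fall off sharply near $S(y)$. The next lemma shows that a convex set can behave in this way only if it is very small.

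**Lemma 3.** Let $\theta>0$, and let $B$ be a convex subset of $\{x:S(x)\ge s,\ \sum_i x_i\ge m-a\}$ with positive probability. If
$$P\big(S(X)\ge s+1/(2\theta)\mid X\in B\big)\le 1/e,$$
then
$$P(X\in B)\le\frac{C}{\theta\sqrt m}\,(1+\theta)^{-d/2}\exp\big(s+\gamma m+a+6/\theta\big).$$

**Proof.** Since $S$ is concave, (F1) shows that $F(u)=P(S(X)\ge s+u\mid X\in B)$ is log-concave. As $F(0)=1$, the assumption gives $F(u)\le e^{1-2\theta u}$ for all $u\ge0$.

Let $\nu$ have density $1_Be^{\theta(S-s)}/Z_0$ with respect to the law of $X$. The normalizing constant satisfies $Z_0\ge P(X\in B)$, so
$$b:=E_\nu(S-s)\le\int_0^\infty(1+\theta u)e^{\theta u}F(u)\,du\le\frac{2e}{\theta}\le\frac6\theta. \tag{1}$$

Put $\alpha=1+\theta$ and $\mu_i=E_\nu x_i$. Let $\nu^*$ be the product of gamma distributions with shape $\alpha$ and means $\mu_i$. The proof compares two estimates of $KL(\nu\|\nu^*)$.

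The measure $\nu$ is a product of gamma distributions of shape $\alpha$, conditioned on $B$. Lemma 2 with $w=\log$ therefore gives
$$\sum_i\log(\mu_i/\alpha)+m\psi(\alpha)\le E_\nu S=s+b .$$
Together with $\sum_i\mu_i\ge m-a$, this yields
$$
\begin{aligned}
KL(\nu\|\nu^*)&=-\log Z_0-\theta s-\sum_i\mu_i+m\log\Gamma(\alpha)+\alpha\sum_i\log(\mu_i/\alpha)+m\alpha\\
&\le-\log Z_0+s+\gamma m+a+\alpha b-mI(\alpha),
\end{aligned}\tag{2}
$$
where $I(\alpha)=\gamma+\alpha\psi(\alpha)-\log\Gamma(\alpha)-\alpha+1$. Here $I(1)=0$ and $I'(\alpha)=\alpha\psi'(\alpha)-1\ge1/(2\alpha)$. Hence $I(\alpha)\ge\frac12\log\alpha$.

Under $\nu^*$, the density of $S$ is at most $\sqrt{\alpha/m}$, by (F1)–(F3). Under $\nu$, the variable $S-s$ is nonnegative with mean $b$, so its differential entropy is at most $\log(eb)$. Passing from $x$ to $S(x)$ cannot increase relative entropy, and therefore
$$KL(\nu\|\nu^*)\ge-\log\big(eb\sqrt{\alpha/m}\,\big). \tag{3}$$

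From (2) and (3),
$$Z_0\le \frac{eb}{\sqrt m}\,\alpha^{-d/2}\exp(s+\gamma m+a+\alpha b).$$
The claim follows from (1), which also gives $\alpha b\le6+6/\theta$. ∎

**Proof of the lower bound in Theorem 1.** Consider a classification and a reading with error $\varepsilon$. By Lemma 1, the classes may be taken to be convex. Let $\theta\ge1/\sqrt m$ and $\delta=1/(2\theta)\le\sqrt m/2$. Define the event
$$\Omega=\Big\{-\delta\le LOR_k<0,\quad \sum_iX_i\ge m-3\sqrt m,\quad |S(X)+\gamma m|\le3\sqrt m\Big\}.$$

By Chebyshev's inequality, the two conditions on $X$ alone hold with probability at least $2/3$. The density of $(S(Y)+\gamma m)/\sqrt m$ is positive and continuous for each $m$. By the local limit theorem for summands with bounded density and finite variance, it converges uniformly to a normal density. It is thus bounded below on $[-4,4]$, uniformly in $m$. Conditioning on $X$ gives
$$P(\Omega)\ge\frac{c}{\theta\sqrt m}. \tag{4}$$

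Every table of $\Omega$ in a class read as positive is an error. Now take a class $A$ read as negative, and a value of $y$ which occurs in $\Omega$, so that $S(y)+\gamma m\le4\sqrt m$. Put $s=S(y)-\delta$ and
$$B=\Big\{x:(x,y)\in A,\ S(x)\ge s,\ \sum_ix_i\ge m-3\sqrt m\Big\}.$$
This set is convex and contains the section of $A\cap\Omega$ at $y$. Its points with $S(x)\ge s+\delta$ are errors. Either they make up at least the fraction $1/e$ of $B$, or Lemma 3 applies.

Summing over the classes and integrating over $y$ gives
$$P(\Omega)\le e\,\varepsilon+\frac{CK}{\theta\sqrt m}(1+\theta)^{-d/2}e^{13\sqrt m}.$$
Choose $\theta$ by $(1+\theta)^{d/2}=Ke^{C_1\sqrt m}$, with a large absolute constant $C_1$. Then $\theta\ge1/\sqrt m$, and the last term is at most half of the bound in (4). Hence $\varepsilon\ge c/(\theta\sqrt m)$. Finally,
$$\theta=K^{2/d}e^{2C_1\sqrt m/d}-1\le C\big(K^{2/d}-1+m^{-1/2}\big).\qquad∎$$

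The construction follows Example 2. Write $AM$ and $GM$ for the arithmetic and geometric means, and $ux$ for the coordinatewise product of two vectors. The direction of the odds ratio compares $GM(x)$ with $GM(y)$, and each of these will be approximated by a minimum of random linear forms.

Let $H(du)=du_1\cdots du_d/\prod_{i=1}^m u_i$ on the open simplex $\{u\in(0,\infty)^m:\sum_iu_i=1\}$. In the coordinates $\log(u_i/u_m)$, this is Lebesgue measure. It is therefore invariant under coordinatewise multiplication followed by normalization.

Let $G_1,\dots,G_m$ be independent gamma variables of shape $\tau>0$ and unit scale. By this invariance and the formula for the Dirichlet density, the normalized vector $(G_i/x_i)_i$ has $H$-density
$$q_x(u)=c_\tau\left(\frac{GM(ux)}{AM(ux)}\right)^{m\tau},\qquad c_\tau=\frac{\Gamma(m\tau)}{\Gamma(\tau)^m\,m^{m\tau}} .$$
Put $q(u)=E\,q_X(u)$.

**Lemma 4.** Let $U$ have conditional density $q_X$ given $X$, and put $W=q_X(U)/q(U)$. There is an absolute constant $C_0\ge1$ such that, for all $\tau>0$ and $m\ge2$,
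$$E\sqrt W\le(1+C_0\tau)^{d/4}.$$

**Proof.** First let $\tau\le1$. Under the product of the marginal laws of $X$ and $U$, the likelihood ratio of their joint law has moment of order $3/2$ equal to $E\sqrt W$. By Jensen's inequality, this moment does not decrease when $U$ is replaced by the unnormalized vector $(G_i/X_i)_i$. It then factorizes over the coordinates.

One pair $(x,v)=(X_i,G_i/X_i)$ has density $x^\tau v^{\tau-1}e^{-(1+v)x}/\Gamma(\tau)$. Its likelihood ratio is
$$\frac{x^\tau e^{-vx}(1+v)^{1+\tau}}{\Gamma(1+\tau)}\le\frac{x^\tau(1+v)^{1+\tau}}{\Gamma(1+\tau)}.$$
Integration in $x$ and then in $v$ shows that the square root of the right-hand side has expectation
$$\frac{\Gamma(1+3\tau/2)\,\Gamma(1/2)}{\Gamma(1+\tau)^{1/2}\,\Gamma(\tau+1/2)}.$$
This function is smooth on $[0,1]$ and equals 1 at zero. Thus $E\sqrt W\le e^{Cm\tau}$, which suffices because $m\le2d$ and $\tau\le1$.

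Now let $\tau\ge1$. Stirling's formula gives $q_x\le c_\tau\le C\tau^{d/2}$, so
$$E\sqrt W\le C\tau^{d/4}\int\sqrt q\,dH.$$
Put $z_i(u)=\log(u_i/GM(u))$. By the Cauchy–Schwarz inequality,
$$\Big(\int\sqrt q\,dH\Big)^2\le E\,e^{\|z(U)\|_1/4}\int e^{-\|z\|_1/4}\,dH .$$
Since $dH=m\,dz_1\cdots dz_d$, the last integral is at most $m8^d$. The vector $z(U)$ is obtained by subtracting from $(\log(G_i/(\tau X_i)))_i$ the average of its coordinates, so
$$\|z(U)\|_1\le2\sum_i\big(|\log(G_i/\tau)|+|\log X_i|\big).$$
The moments of orders $\pm1/2$ of $G_i/\tau$ and of $X_i$ are bounded uniformly in $\tau\ge1$. By independence, $Ee^{\|z(U)\|_1/4}\le C^m$. Hence $E\sqrt W\le C^m\tau^{d/4}$, as required. ∎

**Lemma 5.** Let $N\ge2$ be an integer and $\tau=(N^{2/d}-1)/(2C_0)$. There are random linear forms $\ell_1,\ell_2,\dots$, independent of $X$, such that
$$\min_j\ell_j(X)=GM(X)\,\xi^{1/(m\tau)}, \tag{5}$$
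where $\xi$ is standard exponential and independent of $X$. The minimizing index $J$ satisfies
$$P(J>N)\le6\exp\big(-d\min(\tau,1)/12\big). \tag{6}$$

**Proof.** Let $t_1<t_2<\cdots$ be the points of a Poisson process of unit rate. Independently, let $U_1,U_2,\dots$ be a sample from $q$. Define
$$\ell_j(x)=\left(\frac{t_j\,q(U_j)}{c_\tau}\right)^{1/(m\tau)}\frac{AM(U_jx)}{GM(U_j)} .$$
This is linear in $x$, and
$$\big(\ell_j(x)/GM(x)\big)^{m\tau}=t_j\,q(U_j)/q_x(U_j).$$

For fixed $x$, the mapping theorem shows that the pairs $(t_jq(U_j)/q_x(U_j),\,U_j)$ form a Poisson process with intensity $dt\,q_x(u)H(du)$. This is the representation of Li and El Gamal. The smallest first coordinate $\xi$ is standard exponential, whatever $x$ is. Its mark $U_J$ is independent of it and has density $q_x$. This proves (5). It also shows that, for $x=X$, the variable $t_J$ is distributed as $\xi W$ with independent factors.

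By the inequalities of Chebyshev and Markov, and Lemma 4,
$$P(J>N)\le P(t_N<N/2)+P(t_J\ge N/2)\le\frac4N+\sqrt{\frac2N}\,(1+C_0\tau)^{d/4}.$$
Since $\sqrt N=(1+2C_0\tau)^{d/4}$, this is at most $6\big((1+C_0\tau)/(1+2C_0\tau)\big)^{d/4}$. The ratio is at most $1-\min(\tau,1)/3$, and (6) follows. ∎

**Proof of the upper bound in Theorem 1.** For $K<8$, the denominator in the theorem is bounded and there is nothing to prove. Otherwise put $N=\lfloor K/4\rfloor$, and let $\tau$ be as in Lemma 5.

A random family $\mathcal L$ of at most $2N$ positive linear forms in $x$ is specified below. Let $\mathcal L'$ be an independent copy, applied to $y$. Classify a table by the smallest of all these forms, and read the class as negative if that form belongs to $\mathcal L$. Put
$$D=m\log\frac{\min_{\ell\in\mathcal L}\ell(X)}{GM(X)},$$
and define $D'$ in the same way from $\mathcal L'$ and $Y$. An error implies $|LOR_k|\le|D|+|D'|$.

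Condition on the forms and on the normalized vectors $X/\sum_iX_i$ and $Y/\sum_iY_i$. This fixes $D$ and $D'$, and makes $LOR_k$ a constant plus $m\log(\sum_iX_i/\sum_iY_i)$. The latter variable is independent of the conditioning. By (F1)–(F3), its density is at most $1/\sqrt{2m}$. The error, averaged over the forms, is therefore at most
$$3\,E\min\big(1,|D|/\sqrt m\big). \tag{7}$$

If $\tau\le1$, take $\mathcal L=\{\ell_1,\dots,\ell_N\}$. Then $D=(\log\xi)/\tau$ whenever $J\le N$. By (6), the quantity (7) is at most
$$\frac{C}{\tau\sqrt m}+18e^{-d\tau/12}\le\frac{C'}{\tau\sqrt m}.$$

If $\tau>1$, further forms are added to control the event $J>N$. Let $M=\lfloor(N^{1/d}+1)/2\rfloor\ge N^{1/d}/4$, and consider the grid of the numbers $j/(M-|j|)$, for integers $|j|<M$. Every real $\zeta$ is within $(1+|\zeta|)^2/M$ of this grid. To see this, round $\zeta/(1+|\zeta|)$ towards zero to a multiple of $1/M$.

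Add to $\ell_1,\dots,\ell_N$ all forms $AM(ux)/GM(u)$ with $u_m=1$ and with $\log u_1,\dots,\log u_d$ in the grid. There are $(2M-1)^d\le N$ of them. Let $D_0$ be the value of $D$ for the added forms alone. It is nonnegative, by the inequality of the arithmetic and geometric means.

With $\zeta_i=\log(X_m/X_i)$, some added form has
$$|\log(u_iX_i/X_m)|\le(1+|\zeta_i|)^2/M\quad\text{for all }i.$$
Hoeffding's lemma gives $\log(AM(v)/GM(v))\le\frac12\max_i(\log v_i)^2$ for every positive vector $v$. Hence
$$D_0\le\frac{m}{2M^2}\sum_i(1+|\zeta_i|)^4,\qquad (ED_0^2)^{1/2}\le\frac{Cm^2}{N^{2/d}}\le\frac{Cm^2}{\tau},$$
because $\zeta_1,\dots,\zeta_d$ are standard logistic. For the combined family,
$$|D|\le|\log\xi|/\tau+D_0\,1_{\{J>N\}}.$$
By (6) and the Cauchy–Schwarz inequality, $E|D|\le C(1+m^2e^{-d/24})/\tau\le C'/\tau$.

In both cases some realization of the forms has error at most
$$\min\big(1,C/(\tau\sqrt m)\big)\le C'/(1+\tau\sqrt m).$$
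Since $K\le8N$, one has $K^{2/d}-1\le128C_0\tau+63/d$, and the result follows. ∎

## 4 Optimality of the linear contrast

When $\log K$ is small compared to $\sqrt m$, Theorem 1 says only that the error is bounded away from zero. This section finds its exact limit. The main step is to show that the class is asymptotically independent of the nonlinear part of a contrast.

For a function $h$ with $Eh(X_1)^2<\infty$, let $\tilde h$ be the residual of its linear regression on $X_1$. Thus $h-\tilde h$ is affine and $E\tilde h(X_1)=EX_1\tilde h(X_1)=0$. Put
$$V(h_1,h_2)=\frac1{\sqrt m}\sum_i\big(\tilde h_1(X_i)+\tilde h_2(Y_i)\big).$$

**Lemma 6.** Let $w_1,w_2$ be bounded concave functions on $(0,\infty)$, and put $V=V(w_1,w_2)$. For all sufficiently large $m$, every partition of the tables, up to a null set, into convex sets $A_1,\dots,A_K$ satisfies
$$\sum_j\left|\frac{E(e^V1_{A_j})}{Ee^V}-P(A_j)\right|\le\frac{C(1+\log K)}{\sqrt m}.$$
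The constant and the threshold for $m$ depend only on $w_1,w_2$.

**Proof.** Constants in this proof may depend on $w_1,w_2$. For a cell $t$, let $v_t$ be $\tilde w_1$ or $\tilde w_2$, according to its parity. For $0\le\theta\le1/\sqrt m$, let $P_\theta$ make the entries independent, with the log-concave densities $\rho_t(x)\propto e^{-x+\theta v_t(x)}$. The sum in the lemma is $\sum_j|P_{1/\sqrt m}(A_j)-P_0(A_j)|$. Discarding null classes, one has
$$\frac{d}{d\theta}P_\theta(A_j)=P_\theta(A_j)\sum_t\big(E_\theta(v_t\mid A_j)-E_\theta v_t\big). \tag{8}$$

Let $r_t=v_t-E_\theta v_t-\kappa_t(x-E_\theta x)$ be the residual of the linear regression of $v_t$ under $\rho_t$. The slope $\kappa_t$ is smooth in $\theta$ and vanishes at zero, so $|\kappa_t|\le C\theta$. The function $r_t$ is concave, and $|r_t(x)|\le C(1+x)$.

Every exponential tilt $\rho^\lambda$ of $\rho_t$ satisfies
$$\Big|\int r_t\rho^\lambda\Big|\le C\,KL(\rho^\lambda\|\rho_t). \tag{9}$$
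Indeed, the integral and its derivative in $\lambda$ vanish at zero. For $|\lambda|\le1/2$, the left-hand side is therefore at most $C\lambda^2$, while the relative entropy is at least $c\lambda^2$. For $|\lambda|>1/2$, let $\mu$ be the mean of $\rho^\lambda$. The left-hand side is at most $C(1+\mu)$. The relative entropy is at least $c$, since it increases as $\lambda$ moves away from zero. By its variational formula, it is also at least $\mu/2-\log\int e^{x/2}\rho_t\ge\mu/2-C$. This proves (9).

Because $w_1,w_2$ are bounded, the tilts are within constant factors of exponential densities, and their means cover $(0,\infty)$. Let $\nu_{tj}$ be the marginal of $P_\theta(\cdot\mid A_j)$ in cell $t$. Among densities with the mean of $\nu_{tj}$, the tilt has the least entropy relative to $\rho_t$. Thus Lemma 2 and (9) give
$$E_\theta(r_t\mid A_j)\ge-C\,KL(\nu_{tj}\|\rho_t).$$
Since $P_\theta$ is a product measure,
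$$\sum_tKL(\nu_{tj}\|\rho_t)\le KL\big(P_\theta(\cdot\mid A_j)\,\|\,P_\theta\big)=-\log P_\theta(A_j).$$

For each $t$, the numbers $E_\theta(r_t\mid A_j)$ have mean zero with the weights $P_\theta(A_j)$. Their mean absolute value is therefore twice the mean of their negative parts. This turns the one-sided estimate into
$$\sum_jP_\theta(A_j)\sum_t|E_\theta(r_t\mid A_j)|\le-2C\sum_jP_\theta(A_j)\log P_\theta(A_j)\le2C\log K .$$

When the absolute values of (8) are summed over $j$, the linear parts contribute at most
$$E_\theta\Big|\sum_t\kappa_t(p_t-E_\theta p_t)\Big|\le C\theta\sqrt m\le C,$$
where $p_t$ is the entry in cell $t$. Integration over $0\le\theta\le1/\sqrt m$ completes the proof. ∎

**Theorem 2.** Let $K_k\ge2$ and $k\to\infty$.

(a) Let $h$ be a fixed Borel function with $0<\operatorname{Var}h(X_1)<\infty$, and let $\varrho$ be the correlation of $h(X_1)$ and $X_1$. Suppose that $\log K_k=o(2^{k/2})$. Then the infimum of
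$$P\big(\sigma(Q(X,Y))\ne\operatorname{sgn}f_h(X,Y)\big),$$
over directionally collapsible classifications with $K_k$ classes and their readings, tends to $\pi^{-1}\arccos|\varrho|$. The two classes given by $DI_k$ attain this limit.

(b) Put $\varepsilon_*=\pi^{-1}\arccos(\sqrt6/\pi)$. If $\log K_k=o(2^{k/2})$, then $\varepsilon_k(K_k)\to\varepsilon_*$. Otherwise $\liminf_k\varepsilon_k(K_k)<\varepsilon_*$.

**Proof.** (a) Put $Z_k=DI_k/\sqrt m$, $R_k=V(h,-h)$ and $\kappa=\operatorname{Cov}(h(X_1),X_1)$. Then
$$f_h/\sqrt m=\kappa Z_k+R_k.$$
The pair $(Z_k,R_k)$ converges in distribution to independent centered normal variables $(Z,R)$, with variances $2$ and $2\operatorname{Var}\tilde h(X_1)$.

Let $B_k$ be a union of members of a convex partition with $e^{o(\sqrt m)}$ members. It is shown first that
$$\operatorname{Cov}\big(1_{B_k},\phi(R_k)\big)\to0\quad\text{for every bounded Lipschitz }\phi. \tag{10}$$

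Suppose that $h$ is a polynomial in $e^{-x}$. Then $h=w_1-w_2$ with $w_1,w_2$ bounded and concave. Put $V=V(w_1,w_2)$ and $V'=V(w_2,w_1)$, so that $R_k=V-V'$. For any fixed real $s,t$, the expectation $Ee^{sV+tV'}$ is bounded for large $m$. For $s,t\ge0$, Lemma 6 applies to $sV+tV'$ and gives
$$E\big(1_{B_k}e^{sV+tV'}\big)-P(B_k)\,Ee^{sV+tV'}\to0 .$$

Take a subsequence along which the measures $P(B_k\cap\{(V,V')\in\cdot\})$ converge weakly. Their Laplace transforms converge too, by uniform integrability. On the positive quadrant, the limit has the same transform as $\lim P(B_k)$ times the limiting normal law of $(V,V')$. Both transforms are analytic on the plane, so the two measures coincide. This gives (10) for such $h$.

Polynomials in $e^{-x}$ are dense in $L^2(e^{-x}dx)$, because $e^{-X_1}$ is uniform on $(0,1)$. Replacing $h$ by $h_0$ changes $R_k$ by at most $\sqrt2\,\|h-h_0\|_2$ in $L^2$, for every $k$. So (10) holds in general.

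Now consider any sequence of admissible classifications and readings. Pass to a subsequence along which $(\sigma(Q),Z_k,R_k)$ converges in distribution to $(\sigma_\infty,Z,R)$. Cutting every class by a hyperplane $\{Z_k=z\}$ leaves a convex partition with at most $2K_k$ members. Applied to the events $\{\sigma(Q)=\pm1,\ Z_k\le z\}$, (10) shows that $R$ is independent of the pair $(\sigma_\infty,Z)$.

The variable $\kappa Z+R$ has no atom, so the error tends to $P(\sigma_\infty\ne\operatorname{sgn}(\kappa Z+R))$. If $\kappa=0$, this equals $1/2$. Otherwise, by the independence and symmetry of $R$, it is at least
$$P\big(\operatorname{sgn}(\kappa Z)\ne\operatorname{sgn}(\kappa Z+R)\big)=\pi^{-1}\arccos|\varrho| .$$
The reading $\operatorname{sgn}(\kappa DI_k)$ attains this value.

(b) For $h=\log$, one has $\kappa=\psi(2)-\psi(1)=1$ and $\varrho=\sqrt6/\pi$. The first claim is therefore a case of (a).

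For the second, restrict attention to a subsequence with $\log K_k\ge\beta\sqrt m$, where $\beta>0$. Apply Lemma 5 with $N=\lfloor e^{\beta\sqrt m}/2\rfloor$. Then $\tau\sqrt m\to b:=\beta/C_0$, and $P(J>N)\to0$. For a fixed $\lambda>0$, classify by the smallest of the forms
$$AM(x)+\lambda e^\gamma\ell_j(x),\qquad AM(y)+\lambda e^\gamma\ell'_j(y),\qquad j\le N,$$
where $(\ell'_j)$ is an independent copy of $(\ell_j)$. Read the forms in $x$ as negative and those in $y$ as positive.

With probability tending to one, the reading is the sign of
$$Z_k+\lambda\sqrt m\,e^\gamma\Big(GM(X)\,\xi^{1/(m\tau)}-GM(Y)\,(\xi')^{1/(m\tau)}\Big).$$
Expansion of the exponential gives
$$\sqrt m\,\big(e^\gamma GM(X)\,\xi^{1/(m\tau)}-1\big)=\frac{S(X)+\gamma m}{\sqrt m}+\frac{\log\xi}{\tau\sqrt m}+o_P(1),$$
and similarly for $Y$. The statistic determining the reading thus converges to $Z+\lambda(Z+R+L/b)$, jointly with $LOR_k/\sqrt m\to Z+R$. Here $L$ is standard logistic and independent of $(Z,R)$.

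Put $\eta=\lambda/(1+\lambda)$, and let $\Phi$ be the distribution function of $Z$. The error, averaged over the forms, tends to
$$g(\eta)=E\big|\Phi(R)-\Phi\big(\eta(R+L/b)\big)\big| .$$
Now $g(0)=\varepsilon_*$, and dominated convergence gives $g'(0+)=-\Phi'(0)E|R|<0$. A sufficiently small $\lambda$ therefore gives a limit below $\varepsilon_*$. For each $k$, some realization of the forms does at least as well as the average. ∎

## 5 Discussion

For $2\times2$ tables, refinement is an effective response to the incompatibility found by Rudas, since the least error is of order $K^{-2}$. With many variables, the position is different. The contrast agrees with the odds ratio on about $78.5\%$ of the tables. By Theorem 2, raising this to $79\%$ requires at least $\exp(c\,2^{k/2})$ classes for large $k$. By Theorem 1, an error $\varepsilon$ between $2^{-k/2}$ and a small absolute constant is first attained when $\log K$ is of order $2^{k/2}/\varepsilon$. The special position of $DI_k$ thus survives both the removal of the axioms and a very large increase in the number of possible verdicts.

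Rudas's symmetry requirement, that swapping the categories of a variable reverses the direction, may be imposed on the constructions at little cost. Divide the tables into $2^k$ cones according to the first position of the largest entry. Select a cone on which the conditional error is least. Carry its classification to the other cones by swaps, reversing the reading for an odd number of swaps. This preserves Property C, does not increase the error, and multiplies $K$ by $2^k$. The symmetry then holds for every table with a unique largest entry.

The guarantee given by Property C concerns tables in the same class. Two tables from different classes may have the same reading and still produce a reversal. The results are also averages over a particular distribution of tables, and other weightings are not covered. The best constants in Theorem 1, and the limiting error when $2^{-k/2}\log K$ tends to a positive number, remain undetermined.
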